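# Diffusion convergence for tame densities: from infinite to finite

Claude

*Autonomous unpublished manuscript*

**Summary.** Path methods can bound convergence rates on continuous state spaces, provided one can find paths whose Jacobians are under control. We construct such paths for the Langevin diffusion of every *tame* density, meaning one definable in the structure $\mathbf R_{\rm an,exp}$. This includes the densities built from polynomials, exponentials, logarithms and case distinctions. We take the density to be continuous and positive on an open set and zero elsewhere, and impose no convexity, curvature or drift condition.

Our first result concerns *refinements*. For a tame family of densities, every cube can be cut into at most $N$ pieces, each satisfying a Poincaré inequality at the scale of the cube. The constants are not explicit, but they depend neither on the cube nor on the parameters of the family. For example, for a polynomial potential of degree $d$ on the unit cube of $\mathbf R^m$, the generator has at most $C(m,d)(1+\lambda)^{m/2}$ eigenvalues below $\lambda$, whatever the coefficients.

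Our second result concerns *unbounded* state spaces. For a tame density, the essential spectrum begins exactly at $\alpha^2/4$, where $\alpha$ is the supremum of those $a$ for which $e^{a|x|}$ has finite mean. In particular, on a connected state space there is a spectral gap if and only if some exponential moment is finite.

## 1. Introduction.

Choices of paths give useful convergence bounds for finite Markov chains (Diaconis and Stroock, 1991; Sinclair, 1992; Ingrassia, 1994). Rosenthal (1996) carried such bounds to subsets of $\mathbf R^m$, where the count of paths through an edge is replaced by a Jacobian (see also Yuen, 2000). He left three difficulties. The existence of suitable paths has to be assumed. Bounds such as Ingrassia's, which rest on a few counts describing the chain, seemed to have no infinite version. And in his continuous example the bound degenerates as the state space becomes unbounded.

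We take up these questions for the Langevin diffusion, the small-step limit of the Metropolis algorithm. It is known to have a spectral gap under log-concavity (Bobkov, 1999), under a curvature bound with enough concentration (Milman, 2010), under a drift condition (Bakry, Barthe, Cattiaux and Guillin, 2008), and for special classes of polynomial potentials (Helffer and Nier, 2005). Narrow curved valleys and funnels make these conditions false or hard to check. The closest earlier work is that of Valette and Valette (2021), who construct paths with controlled Jacobians for the uniform distribution on one bounded subanalytic domain. Their method extends to polynomially bounded structures, which exclude the exponential function. As for the essential spectrum, the upper bound $\alpha^2/4$ is due to Brooks (1984), and equality is known in special geometries such as horns (Davies and Simon, 1992).

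Our densities may involve exponentials and logarithms, may depend on parameters, and may have unbounded support. Theorem 5 shows that the formula for a tame density bounds the number of bottlenecks in any cube, independently of the numbers appearing in the formula. Theorem 8 shows that Brooks's inequality is an equality for every tame density. Both rest on a parametrization by cubes which nearly preserves measure (Theorem 4). That in turn requires showing that tame functions have approximate tame antiderivatives, uniformly in parameters (Proposition 2).

Section 2 collects background. Sections 3, 4 and 5 treat antiderivatives, refinements and tails respectively. Section 6 contains examples, including a discrete-time Gibbs sampler.

## 2. Needed facts about diffusions and tame functions.

By a *density* we mean a function $h$ which is continuous and positive on a non-empty open set $D\subseteq\mathbf R^m$, is zero elsewhere, and has finite integral. Let $\pi$ be the probability measure proportional to $h(x)\,dx$, write $\|\cdot\|$ for the norm of $L^2(\pi)$, and set
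$$\mathcal E(f)=\int|\nabla f|^2\,d\pi .$$
The domain of $\mathcal E$ consists of all $f\in L^2(\pi)$ whose weak gradient on $D$ is in $L^2(\pi)$. By local mollification and truncation, the bounded $C^1$ functions on $D$ of finite energy are dense in this domain.

Let $L\ge0$ be the associated self-adjoint operator. Then $e^{-\tau L}$ is the semigroup of the Langevin diffusion, reflected at the boundary of $D$. If $h=e^{-V}$ is smooth, then $L=-\Delta+\nabla V\cdot\nabla$. The *spectral gap* $\lambda_1$ is the largest constant with $\mathcal E(f)\ge\lambda_1{\rm Var}_\pi(f)$. As in Rosenthal (1996, Proposition 1), the law $\mu_\tau$ at time $\tau$ satisfies
$$\|\mu_\tau-\pi\|_{\rm var}\le\tfrac12\,\|d\mu_0/d\pi-1\|\;e^{-\lambda_1\tau}.$$

Let $\mathcal N(\lambda)$ be the dimension of the spectral subspace of $L$ for $[0,\lambda]$. The bottom of the essential spectrum is $\lambda_{\rm ess}=\inf\{\lambda:\mathcal N(\lambda)=\infty\}\in[0,\infty]$. If $\mathcal E(f)>\lambda\|f\|^2$ for all non-zero $f$ satisfying $n$ given linear conditions, then $\mathcal N(\lambda)\le n$.

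A *restricted analytic function* is a function analytic near $[-1,1]^n$, restricted to that cube and set to zero outside it. The *tame* sets form the smallest class which contains the semialgebraic sets and the graphs of $\exp$ and of the restricted analytic functions, and which is closed under finite unions, complements, products and projections. If $\exp$ is omitted we obtain the (globally) *subanalytic* sets. A function is tame if its graph is. A family $h_t(x)$ is tame if it is tame jointly in $(t,x)$. Compositions, inverses, derivatives, limits, and suprema over some of the variables all preserve tameness.

*Cells* are defined inductively, starting from the point $\mathbf R^0$. A cell in $\mathbf R^{p+1}$ over a cell $T\subseteq\mathbf R^p$ is either the *graph* of a tame analytic function on $T$, or a *band*
$$\{(t,y):t\in T,\ b_-(t)<y<b_+(t)\},$$
where $b_-<b_+$ are tame analytic functions or are infinite. Cells are analytic submanifolds. We write $F\asymp G$ if $F/G$ is bounded above and below by positive constants.

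We shall use the following facts. For (a) and (b) see van den Dries (1998) and van den Dries and Miller (1994).

(a) Given finitely many tame sets and functions, $\mathbf R^n$ has a finite partition into cells such that each set is a union of cells and each function is analytic on each cell of its domain. The same holds in the subanalytic class. Consequently, the members of a tame family of functions of one variable are piecewise analytic and monotone, with a bounded number of pieces. Also, a tame function of $r$ has a limit in $[-\infty,\infty]$ as $r\to\infty$.

(b) From a tame family of non-empty sets, one can choose a point of each set as a tame function of the parameter. The image of $\mathbf R^r$ under a tame map into $\mathbf R^{r+1}$ has empty interior.

(c) (van den Dries, Macintyre and Marker, 1994, Section 4) The domain of a tame function splits into finitely many tame pieces, on each of which the function is given by a *term*. A term is a finite composition of variables, constants, ring operations, restricted analytic functions, $\exp$ and $\log$, with $\log x=0$ for $x\le0$.

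(d) (Parusiński, 1994; Lion and Rolin, 1997) Let $F$ be a positive subanalytic function of $w=(w',w_n)$. Its domain splits into finitely many subanalytic pieces, on each of which $F\asymp G(w')\,|w_n-\theta(w')|^{\rho}$, with $G>0$ and $\theta$ subanalytic and $\rho$ rational.

(e) (Yomdin and Comte, 2004, Chapter 5) If $Z\subseteq\mathbf R^m$ is tame with empty interior, there is a constant $C_Z$ such that, for $0<\eta\le\delta$, the $\eta$-neighbourhood of $Z$ meets each cube of side $\delta$ in volume at most $C_Z\,\eta\,\delta^{m-1}$.

## 3. Antiderivatives of tame functions.

Tameness is not preserved by integration. For instance, $\int_0^ye^{s^2}ds$ is not tame (van den Dries, Macintyre and Marker, 1997). We show here that it is preserved up to an arbitrarily small relative error.

Call a subset of $(0,\infty)^n$ *thin* if it is covered by finitely many sets of the form $\{w:|\sum_iq_i\log w_i|\le C\}$ with $q\ne0$. The next lemma is a form of the valuation inequality of o-minimal geometry (compare Wilkie, 1996).

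**Lemma 1.** *A subanalytic subset of $(0,\infty)^n$ with empty interior is thin.*

**Proof.** We first claim that if $F$ is a positive subanalytic function on a subset of $(0,\infty)^n$, then its domain is covered by a thin set and finitely many sets on each of which $F\asymp\prod_iw_i^{q_i}$ for some $q$.

This is trivial for $n=0$. For $n\ge1$, work on one piece given by (d). Where $|\theta|\le w_n/2$ we have $F\asymp Gw_n^{\rho}$. Where $|\theta|\ge2w_n$ we have $F\asymp G|\theta|^{\rho}$. In these two cases apply the inductive hypothesis to $G$ or to $G|\theta|^\rho$. On what remains, $w_n\asymp|\theta(w')|$, and the inductive hypothesis for $|\theta|$ shows that this set is thin. The claim follows.

Now split the given set into cells. Each cell is either the graph of a positive function of $w'$, and so is thin by the claim, or lies over a set with empty interior in $(0,\infty)^{n-1}$, and so is thin by induction on $n$. ∎

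**Proposition 2.** *Let $k(t,y)$ be a positive tame function on a subset of $\mathbf R^p\times\mathbf R$, and let $\epsilon>0$. The domain of $k$ has a finite partition into graphs and bands, such that on each band there is a tame analytic function $K$ with*
$$e^{-\epsilon}k\;\le\;\partial K/\partial y\;\le\;e^{\epsilon}k .$$

**Proof.** A prime denotes $\partial/\partial y$. By (a) we may at any stage split the band under consideration into finitely many cells and discard the graphs. We may thus assume that any finitely many tame functions are analytic and of constant sign (positive, negative or zero), and we may treat the alternatives below one at a time.

It is enough to find $K$ with $|K'|\asymp k$. Indeed, we can then split according to the sign of $K'$ and the approximate value of the bounded function $\log(|K'|/k)$, and multiply $K$ by a constant on each piece.

By (c), assume that $k$ is a term, and let $f_1,\dots,f_r$ be all its subterms. Assume that the argument of each restricted analytic function stays in the closed cube or stays outside it, and that the argument of each logarithm has constant sign. Let $\mathcal A$ be the ring generated by the $f_i$, the reciprocals of the positive arguments of logarithms, and the partial derivatives of all orders of the restricted analytic functions that occur, evaluated at their arguments. By the chain rule, $\mathcal A$ is closed under $\partial/\partial y$. Each element of $\mathcal A$ is a subanalytic function of $(f_1,\dots,f_r)$.

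Set $s_{-1}=y$. For $n\ge0$, as long as $s_{n-1}'\ne0$, set
$$w_n=\frac{k}{|s_{n-1}'|},\qquad s_n=\log w_n .$$
We use the following observation repeatedly.

($*$) *If the oscillation of $s_n(t,\cdot)$ is bounded uniformly in $t$, then we are done.*

To see this, choose a point $y_0(t)$ tamely in each fibre, and let $K=w_n(t,y_0(t))\,s_{n-1}$. Then $|K'|=k\,w_n(t,y_0(t))/w_n\asymp k$.

In particular, we may assume that none of $s_0',\dots,s_r'$ vanishes. Since $w_0=k$ and $w_{n+1}=kw_n/|w_n'|$, each $w_n$ is a quotient of elements of $\mathcal A$. Hence $(w_0,\dots,w_r)$ takes its values in the image of $\mathbf R^r$ under a subanalytic map. By (b) and Lemma 1, we may assume that for some $i\le r$ and some constants $q_l$, the function
$$S=s_i+\sum_{i<l\le r}q_ls_l$$
is bounded.

If $|S'|\ge\frac12|s_i'|$, then, since $S$ is bounded and monotone in $y$, ($*$) applies to $s_i$.

Otherwise $\sum_{l>i}|q_l||s_l'|>\frac12|s_i'|$. Set $C_0=1+2\sum_l|q_l|$. Then there is $j$ with $i\le j<r$ and
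$$b:=|s_j'/s_{j+1}'|\le C_0 ,$$
and we may take $j$ to be the same throughout the band. We have $w_{j+2}=b\,w_{j+1}$, so $s_{j+2}'=s_{j+1}'+b'/b$. There are two cases.

If $|b'/b|\le\frac12|s_{j+1}'|$, take $K=w_{j+2}$. Then
$$|K'|=w_{j+2}|s_{j+2}'|\asymp w_{j+2}|s_{j+1}'|=k .$$

If $|b'/b|>\frac12|s_{j+1}'|$, then $|b'|>\frac12|s_j'|$. Since $b$ is monotone in $y$ with values in $(0,C_0]$, the oscillation of $s_j$ is at most $2C_0$, and ($*$) applies. ∎

**Remark.** For germs at infinity of functions without parameters, asymptotic integration by means of logarithmic derivatives and finite rank is due to Rosenlicht (1983). We need the uniformity in $t$, over entire fibres.

## 4. Refinements of tame densities.

We now parametrize a tame measure by finitely many cubes carrying nearly uniform measures. The maps are triangular, as in Rosenblatt (1952) and Knothe (1957). To control their derivatives we follow the point at which the derivative is largest. This device comes from the parametrization lemma of Yomdin (1987) and Gromov (1987); see also Pila and Wilkie (2006). It takes the following form here.

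**Lemma 3.** *Let $U$ be a compact cube. Let $\Phi_t(y,u)$ be a tame family of $C^1$ maps into $[0,1]^n$, defined for $y$ in an open interval $I_t$ and $u$ near $U$. If $\partial\Phi_t/\partial u$ is bounded on $I_t\times U$, uniformly in $t$, then*
$$\sup_t\int_{I_t}\ \max_{u\in U}\Big|\frac{\partial\Phi_t}{\partial y}(y,u)\Big|\,dy<\infty .$$

**Proof.** By (b), choose a tame maximizer $\sigma_t(y)\in U$. For all but finitely many $y$,
$$\frac{\partial\Phi_t}{\partial y}(y,\sigma_t(y))=\frac{d}{dy}\big[\Phi_t(y,\sigma_t(y))\big]-\frac{\partial\Phi_t}{\partial u}(y,\sigma_t(y))\,\sigma_t'(y).$$
The coordinates of $\sigma_t$ and of $\Phi_t(\cdot,\sigma_t(\cdot))$ are uniformly bounded, and by (a) they have a bounded number of monotone pieces. So the integrals of the absolute values of their derivatives are uniformly bounded. ∎

**Theorem 4.** *Let $h\ge0$ be a tame function on $\mathbf R^p\times(0,1)^m$. Let $0<\epsilon\le\frac14$ and $J=[\epsilon,1-\epsilon]$. There are a constant $C$ and a finite partition of $\mathbf R^p$ into cells $T$ with the following property. Either $\int h(t,x)\,dx=\infty$ for all $t\in T$, or there is a finite (possibly empty) list of tame analytic maps*
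$$\chi_i:T\times(0,1)^m\to(0,1)^m,\qquad W_i:T\to(0,\infty),$$
*such that for each $t\in T$:*

*(i) the $\chi_i(t,\cdot)$ are diffeomorphisms onto disjoint open sets, outside of which $h(t,\cdot)=0$ almost everywhere;*

*(ii) $e^{-\epsilon}W_i(t)\le h(t,\chi_i(t,u))\,|\det\partial_u\chi_i(t,u)|\le e^{\epsilon}W_i(t)$ for all $u$;*

*(iii) for each $j$, we have $u_j(1-u_j)\,|\partial\chi_i/\partial u_j|\le C$ whenever $u_{j+1},\dots,u_m\in J$.*

**Proof.** We use induction on $m$. For $m=0$, take cells on which $h$ is zero, or is positive and analytic. In the second case let $W_1=h$.

For $m\ge1$ write $x=(y,x')$ and $u=(u_1,u')$. Extend $h$ by zero for $y\notin(0,1)$, and apply the inductive hypothesis with parameters $(t,y)$ and with $\epsilon/2$ in place of $\epsilon$. Cells which are graphs account for finitely many $y$ for each $t$, and can be ignored. A band on which the integral over $x'$ is infinite makes $\int h\,dx$ infinite on its base.

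Consider any other band, and one entry $(\tilde\chi,\tilde W)$ of its list. Set
$$\Phi(t,y,u')=\big(y,\tilde\chi(t,y,u')\big),\qquad M(t,y)=\max_{u'\in J^{m-1}}\Big|\frac{\partial\Phi}{\partial y}\Big| .$$
By the inductive form of (iii), $\partial\Phi/\partial u'$ is bounded for $u'\in J^{m-1}$. Hence Lemma 3 gives
$$\int M(t,y)\,dy\le C .\tag{1}$$

Apply Proposition 2 to $k=\tilde W$, with accuracy $\epsilon/2$. Split further, so that on each resulting band $M/\partial_yK$ is monotone in $y$, and each of the limits $K_-(t)<K_+(t)$ of $K$ at the ends of the fibre is either infinite throughout, or finite and analytic. If one of them is infinite, then $\int\tilde W\,dy=\infty$, so $\int h\,dx=\infty$ on the base. Otherwise define
$$W=K_+-K_-,\qquad K\big(t,y(t,u_1)\big)=K_-(t)+u_1W(t),\qquad \chi(t,u)=\Phi\big(t,y(t,u_1),u'\big).$$
These maps are tame and analytic, and $\partial y/\partial u_1=W/\partial_yK$. Since $\chi$ is triangular, its Jacobian is that of $\tilde\chi$ multiplied by $W/\partial_yK$. This gives (ii).

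For $j\ge2$, property (iii) is inherited from $\tilde\chi$. For $j=1$ and $u'\in J^{m-1}$ we have
$$|\partial\chi/\partial u_1|\le g(u_1):=M\big(t,y(t,u_1)\big)\,\frac{\partial y}{\partial u_1}.$$
The function $g$ is monotone, and $\int_0^1g\le C$ by (1). Hence $\min(u_1,1-u_1)\,g(u_1)\le C$, which gives (iii).

Finally, partition $\mathbf R^p$ into cells so that the base of every band used above is a union of cells. Over a cell where no infinite integral arose, list all the pairs $(\chi,W)$ constructed over it. Their images are disjoint, and (i) follows from Fubini's theorem. ∎

Property (ii) controls Jacobians, and (iii) controls the speed of paths which adjust the coordinates $u_m,u_{m-1},\dots,u_1$ in that order. Together they give our first main result.

**Theorem 5.** *Let $h_t$ be a tame family of densities on $\mathbf R^m$. There are constants $N$ and $C$, depending only on the family, with the following property. For every $t$, every cube $z+(0,\delta)^m$ is, up to a $\pi_t$-null set, a disjoint union of at most $N$ tame open sets $A$, each satisfying*
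$$\inf_{c}\int_A(f-c)^2\,d\pi_t\;\le\;C\delta^2\int_A|\nabla f|^2\,d\pi_t$$
*for all $f$ in the domain of $\mathcal E$.*

**Proof.** Fix $0<\epsilon\le\frac14$. Apply Theorem 4 to $h_t(z+\delta x)$, with parameters $(t,\delta,z)$. Set $\psi_i=z+\delta\chi_i$, let $A_i$ be its image, and absorb a factor $\delta^m$ into $W_i$. The number of sets $A_i$ is bounded. By (ii), $h_t>0$ on $A_i$, and for every $g\ge0$,
$$e^{-\epsilon}W_i\int g(\psi_i(u))\,du\;\le\;\int_{A_i}g\,h_t\,dx\;\le\;e^{\epsilon}W_i\int g(\psi_i(u))\,du .\tag{2}$$

For a $C^1$ function $g$ on $(0,1)$ we have $\int_0^1|g-g(\frac12)|\le\int_0^1\min(u,1-u)|g'|$. Since $J$ has length at least $\frac12$, the mean $\bar g$ of $g$ over $J$ therefore satisfies
$$\int_0^1|g-\bar g|\,du\le6\int_0^1u(1-u)\,|g'|\,du .$$

Let $f$ be bounded and $C^1$, and set $F=f\circ\psi_i$. Let $F_j$ be the average of $F$ over $u_{j+1},\dots,u_m\in J$. Thus $F_m=F$, and $F_0$ is the constant
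$$\bar f_i=\text{the mean of }f(\psi_i(u))\text{ over }u\in J^m .$$
By the one-dimensional inequality and (iii),
$$\int|F_j-F_{j-1}|\,du\;\le\;6\cdot2^m\int_{u_{j+1},\dots,u_m\in J}u_j(1-u_j)\Big|\frac{\partial F}{\partial u_j}\Big|\,du\;\le\;6\cdot2^mC\delta\int|\nabla f|(\psi_i(u))\,du .$$
Summing over $j$ and using (2), we obtain
$$\int_{A_i}|f-\bar f_i|\,d\pi_t\;\le\;C_1\delta\int_{A_i}|\nabla f|\,d\pi_t ,\tag{3}$$
where $C_1$ depends only on the family and on $\epsilon$.

The rest is Cheeger's argument. Let $c$ be a median of $f$ on $A_i$. The functions $(f-c)_+^2$ and $(f-c)_-^2$ have median zero, and a median minimizes the mean absolute deviation. Applying (3) to both and adding gives
$$\int_{A_i}(f-c)^2\,d\pi_t\le2C_1\delta\int_{A_i}|f-c|\,|\nabla f|\,d\pi_t .$$
The Cauchy–Schwarz inequality yields the result with $C=4C_1^2$. It extends to the domain of $\mathcal E$ by density. ∎

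**Corollary 6.** *For a tame family of densities there is a constant $C$ such that, whenever $\pi_t$ is carried by a cube of side $\ell$,*
$$\mathcal N(\lambda)\le C\,(1+\ell^2\lambda)^{m/2}\qquad\text{for all }\lambda\ge0 .$$

**Proof.** Divide the cube into $n^m$ equal cubes, where $n$ is the least positive integer with $C(\ell/n)^2\lambda<1$, and $C$ is the constant of Theorem 5. If $f\ne0$ has mean zero on each of the resulting pieces, of which there are at most $Nn^m$, then $\mathcal E(f)>\lambda\|f\|^2$. ∎

**Remarks.**

1. One cannot take $N=1$, as a double well of increasing depth shows. Theorem 5 bounds the number of bottlenecks, and says nothing about their depth.

2. Summing (ii) over $i$ shows that a finite integral $\int h(t,x)\,dx$ of a non-negative tame function is within a factor $e^\epsilon$ of a tame function of $t$, for every $\epsilon>0$. For subanalytic $h$ the integral is itself tame (Comte, Lion and Rolin, 2000), but as noted in Section 3 this is false in general.

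## 5. Tails of tame densities.

We now fix one tame density, with $D$ possibly unbounded, and set
$$\alpha=\sup\Big\{a\ge0:\int e^{a|x|}\,d\pi<\infty\Big\}\in[0,\infty].$$
We shall slide a small cube towards the origin. The maps $\psi_i$ carry its mass along with it, following any valleys inside the cube. Far from the origin the resulting paths have speed close to one, and the mass available to them grows at a rate close to $\alpha$ or greater.

We use the following consequence of (a) and (b). An unbounded tame set contains a tame analytic curve $\gamma(r)$, defined for large $r$, with $|\gamma(r)|=r$. The coordinates of $\gamma'(r)$ have limits, so by l'Hôpital's rule
$$\gamma'(r)\ \text{ and }\ \gamma(r)/r\ \text{ tend to the same unit vector.}\tag{4}$$

**Proposition 7.** *Let $h$ be a tame density and let $0<a<\alpha$. There is $R$ such that every bounded $C^1$ function $f\ge0$ on $D$ which vanishes for $|x|\le R$ satisfies*
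$$a\int f\,d\pi\;\le\;\int|\nabla f|\,d\pi .$$

**Proof.** Normalize $h$ to have integral one. Fix $b$ with $a<b<\alpha$, and a small $\epsilon>0$. Take $\psi_i$, $W_i$ and $C_1$ from the proof of Theorem 5. Since $C_1$ does not depend on $\delta$, we may now fix $\delta\le\min(1,\epsilon/C_1)$. Write $Q(z)=z+(0,\delta)^m$.

With $\delta$ fixed, the cells of parameters give a finite tame partition of the values of $z$. Let $T$ range over the interiors of its members, and let $Z$ be the complement of their union. Then $Z$ is tame, has empty interior, and contains the boundary of each $T$. On each $T$ the functions $\psi_i(z,u)$ and $W_i(z)$ are analytic. Choose $\eta>0$ with $4\eta\max(1,C_Z)\le\epsilon\delta$, where $C_Z$ is given by (e).

*Step 1: a direction of motion.* We claim that for every $z\in T$ with $|z|$ large, there is a vector $v$ such that, for all $i$,
$$\Big|v+\frac{z}{|z|}\Big|<\eta,\qquad\max_{u\in J^m}|\partial_v\psi_i(z,u)|<1+\epsilon,\qquad\partial_v\log W_i(z)>b .\tag{5}$$
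Here $\partial_v$ is the directional derivative in $z$.

The set of $z\in T$ with no such $v$ is tame. Suppose that it is unbounded, take a curve $\gamma$ in it as above, and try $v=-\gamma'(r)$ at $z=\gamma(r)$. The first inequality holds for large $r$ by (4).

By Lemma 3, the tame function $\max_{u\in J^m}|\frac{d}{dr}\chi_i(\gamma(r),u)|$ is integrable, so it tends to zero. Since $\psi_i=z+\delta\chi_i$, the second inequality holds for large $r$.

For $b<b'<\alpha$ we have $W_i(\gamma(r))\le e^\epsilon\pi(Q(\gamma(r)))=O(e^{-b'r})$. The derivative of $\log W_i(\gamma(r))$ has a limit, which must then be at most $-b'$. So the third inequality also holds for large $r$. This contradiction proves the claim.

The conditions (5) are convex in $v$ and open in $(z,v)$. A partition of unity therefore gives a smooth vector field satisfying (5) on the part of each $T$ outside a large ball. Let $z_s$ be its flow, started at $z$.

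*Step 2: most paths avoid $Z$.* For every $y\in Z$ with $|y|$ large, we have
$${\rm dist}\big(y+s\,y/|y|,\ Z\big)<\eta\qquad\text{for all }0\le s\le1 .\tag{6}$$
Otherwise the points of $Z$ violating (6) would contain a curve $\gamma$ as above. But $\gamma(r+s)\in Z$, and $\gamma(r+s)-\gamma(r)-s\gamma(r)/r\to0$ uniformly in $s$ by (4).

Set $p_s(z)=z-s\,z/|z|$. Let $R_0$ be large and let $|z|>R_0$. For $s\le1$, as long as the flow is defined, $|z_s-z|\le2$. Hence $z_s/|z_s|$ is within $4/R_0\le\eta$ of $z/|z|$, and (5) gives
$$|z_s-p_s(z)|\le2\eta .\tag{7}$$
Suppose that the flow reaches a point $y\in Z$ at a time $s\le1$. Then $y+s\,y/|y|$ is within $3\eta$ of $z$, so ${\rm dist}(z,Z)<4\eta$ by (6).

Call $z$ *regular* if $|z|>R_0$ and ${\rm dist}(z,Z)\ge4\eta$. We have shown that from a regular point the flow stays in the same set $T$ for $0\le s\le1$.

*Step 3: the bound along one path.* Set
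$$G(z)=\int_{Q(z)}f\,d\pi,\qquad H(z)=\int_{Q(z)}|\nabla f|\,d\pi .$$
Let $\bar f_i(z)$ and $d_i(z)$ be the means of $f(\psi_i(z,u))$ and of $|\nabla f|(\psi_i(z,u))$ over $u\in J^m$. Set $\kappa=e^\epsilon(1-2\epsilon)^{-m}$. The pieces of $Q(z)$ are disjoint, so (2) gives
$$\sum_iW_i\bar f_i\le\kappa G,\qquad\sum_iW_id_i\le\kappa H .$$
In the other direction, (2), (3) and $C_1\delta\le\epsilon$ give
$$G\le e^\epsilon\sum_iW_i\bar f_i+\epsilon H .$$
For regular $z$, the second and third inequalities of (5) give
$$\bar f_i(z)\le\bar f_i(z_1)+(1+\epsilon)\int_0^1d_i(z_s)\,ds,\qquad W_i(z)\le e^{-bs}\,W_i(z_s).$$
Combining these, for regular $z$,
$$G(z)\;\le\;e^\epsilon\kappa(1+\epsilon)\Big(e^{-b}G(z_1)+\int_0^1e^{-bs}H(z_s)\,ds\Big)+\epsilon H(z).\tag{8}$$

*Step 4: averaging over $z$.* Let $I=\int f\,d\pi$ and $I'=\int|\nabla f|\,d\pi$, so that $\int G\,dz=\delta^mI$ and $\int H\,dz=\delta^mI'$.

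By (7), $Q(z_s)$ lies in the cube $p_s(z)+(-2\eta,\delta+2\eta)^m$, whose side is at most $(1+\epsilon)\delta$. On $\{|z|>R_0\}$ the map $p_s$ is injective, with Jacobian $(1-s/|z|)^{m-1}$, which is at least $e^{-\epsilon}$ for large $R_0$. Hence
$$\int_{z\ {\rm regular}}H(z_s)\,dz\le e^\epsilon(1+\epsilon)^m\delta^mI',$$
and the same holds with $G$ and $I$ in place of $H$ and $I'$.

Take $R=R_0+\sqrt m$, so that $G(z)=0$ for $|z|\le R_0$. By Fubini's theorem and (e), the integral of $G$ over $\{{\rm dist}(z,Z)<4\eta\}$ is at most $4C_Z\eta\,\delta^{m-1}I\le\epsilon\delta^mI$.

Set $\vartheta=e^{2\epsilon}\kappa(1+\epsilon)^{m+1}$. Integrating (8) over the regular points now gives
$$\big(1-\epsilon-\vartheta e^{-b}\big)\,I\;\le\;\Big(\epsilon+\vartheta\,\frac{1-e^{-b}}{b}\Big)\,I' .$$
As $\epsilon\to0$ we have $\vartheta\to1$, and the ratio of the two coefficients tends to $b$. Since $b>a$, a sufficiently small $\epsilon$ gives the result. ∎

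Our second main result follows.

**Theorem 8.** *For every tame density,*
$$\lambda_{\rm ess}=\alpha^2/4 .$$
*In particular, the spectrum is discrete if and only if $\int e^{a|x|}d\pi<\infty$ for all $a$. If $D$ is connected, then $\lambda_1>0$ if and only if $\int e^{a|x|}d\pi<\infty$ for some $a>0$.*

**Proof.** For the lower bound, let $0<a<\alpha$ and take $R$ from Proposition 7. Apply that proposition to $f^2$, and use the Cauchy–Schwarz inequality. This gives $\mathcal E(f)\ge\frac{a^2}4\|f\|^2$ for bounded $C^1$ functions $f$ vanishing on $\{|x|\le R\}$.

Given $\epsilon>0$, choose smooth functions with $\varphi_0^2+\varphi_1^2=1$ and $|\nabla\varphi_0|^2+|\nabla\varphi_1|^2\le\epsilon$, where $\varphi_0$ has compact support and $\varphi_1$ vanishes on $\{|x|\le R\}$. For all $f$ in the domain of $\mathcal E$,
$$\mathcal E(f)\ge\mathcal E(\varphi_0f)+\mathcal E(\varphi_1f)-\epsilon\|f\|^2 ,$$
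and by density $\mathcal E(\varphi_1f)\ge\frac{a^2}4\|\varphi_1f\|^2$.

Cover the support of $\varphi_0$ by finitely many cubes of a fine grid, and require $\varphi_0f$ to have mean zero on each of their pieces. If the grid is fine enough, Theorem 5 gives $\mathcal E(\varphi_0f)\ge\frac{a^2}4\|\varphi_0f\|^2$. Thus $\mathcal E(f)\ge(\frac{a^2}4-\epsilon)\|f\|^2$ under finitely many linear conditions on $f$. It follows that $\lambda_{\rm ess}\ge\alpha^2/4$.

The upper bound is that of Brooks (1984), and does not need tameness. We recall a proof. Let $0<b<b_1$ with $b_1^2<\lambda<\lambda_{\rm ess}$. Let $e_1,\dots,e_n$ be an orthonormal basis of the spectral subspace for $[0,\lambda]$. If $R$ is large and $f$ vanishes on $\{|x|\le R\}$, then
$$\mathcal E(f)\ge\lambda\Big(1-\sum_i\int_{|x|>R}e_i^2\,d\pi\Big)\|f\|^2\ge b_1^2\|f\|^2 .$$
Take $f=\varphi\,e^{b\min(|x|,k)}$, where $\varphi$ is Lipschitz, is zero for $|x|\le R$, and is one for $|x|\ge R+1$. Then $\mathcal E(f)^{1/2}\le b\|f\|+C$, with $C$ independent of $k$. So $\|f\|\le C/(b_1-b)$, and letting $k\to\infty$ gives $2b\le\alpha$. Hence $\lambda_{\rm ess}\le\alpha^2/4$.

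Finally, if $D$ is connected then the kernel of $L$ consists of the constants. In that case $\lambda_1>0$ if and only if $\lambda_{\rm ess}>0$. ∎

**Remarks.**

1. For each $\lambda<\alpha^2/4$, the semigroup $e^{-\tau L}$ is thus a finite sum of exponential modes plus an operator of norm at most $e^{-\lambda\tau}$. For $\lambda>\alpha^2/4$ this is false.

2. We obtain no numerical lower bound for $\lambda_1$ itself, and no explicit values for $N$, $C$ or $R$.

3. Facts (c) and (d) enter only through Proposition 2. We do not know whether Theorems 5 and 8 hold in every o-minimal structure.

## 6. Examples.

The first two examples use refinements, the next two use tails, and the last uses both.

### 6.1. Polynomial potentials.

Let $h=e^{-V}$ on $D=(0,1)^m$, where $V$ is a polynomial of degree at most $d$. With the coefficients as parameters, this is a tame family. Corollary 6 gives
$$\mathcal N(\lambda)\le C(m,d)\,(1+\lambda)^{m/2}.$$
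In particular the number of metastable modes is bounded in terms of $m$ and $d$ alone. This holds at every temperature, and however degenerate the critical points of $V$ may be. The case $V=0$ shows that the exponent $m/2$ cannot be lowered.

### 6.2. Domains with cusps.

Let $D$ be a bounded tame open set, which may have exponentially sharp cusps, and let $h=1$ on $D$. Then $L$ is the Neumann Laplacian. Its spectrum is discrete, so the $L^2$ Poincaré inequality holds when $D$ is connected. For subanalytic $D$, that inequality is due to Valette and Valette (2021).

We also obtain Weyl's law $\mathcal N(\lambda)\sim c_m{\rm vol}(D)\lambda^{m/2}$, where $c_m$ is the constant for a cube. Choose a finite union $D'\subseteq D$ of grid cubes with ${\rm vol}(D\setminus D')<\epsilon$. With either Dirichlet or Neumann conditions, these cubes contribute $(c_m{\rm vol}(D')+o(1))\lambda^{m/2}$ eigenvalues. Cover $D\setminus D'$ by cubes of a finer grid, with side a small multiple of $\lambda^{-1/2}$. The boundary of $D$ is a null set, so for large $\lambda$ at most $C\epsilon\lambda^{m/2}$ cubes are needed. By Theorem 5, each contributes at most $N$ eigenvalues. The law follows by Dirichlet–Neumann bracketing.

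### 6.3. The Rosenbrock valley.

On $\mathbf R^2$ let $V(x,y)=(1-x)^2+100(y-x^2)^2$. Under $\pi$, the coordinate $X$ has the distribution $N(1,\frac12)$, and $Y=X^2+\xi$ for an independent normal variable $\xi$. Since
$$X^2-|\xi|\le|(X,Y)|\le X^2+|X|+|\xi|,$$
we have $\alpha=1$. Hence the diffusion has a spectral gap, and its essential spectrum begins exactly at $\frac14$.

### 6.4. Posterior distributions for neural networks.

Consider a classification network with finitely many weights $x\in\mathbf R^m$, with softmax output, and with ReLU, logistic, tanh or softplus activations. For any finite data set the likelihood is tame, continuous, positive, and at most one. So the posterior is bounded by a constant multiple of the prior.

With a Gaussian prior we have $\alpha=\infty$, so the Langevin diffusion has discrete spectrum and a spectral gap. With a prior proportional to $\exp(-b\sum_i|x_i|)$ we have $\alpha\ge b$, so $\lambda_{\rm ess}\ge b^2/4$ and again there is a gap. No bound on the derivatives of the log-likelihood is needed. For a fixed architecture, prior and sample size, the constants of Theorem 5 are the same for all data sets.

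### 6.5. A Gibbs sampler.

Let $X$ have law $\pi$, and let $Y=X+\sigma\xi$ with $\xi$ an independent standard normal vector. Let $P$ be the $X$-chain of the two-step Gibbs sampler for $(X,Y)$. It is a positive operator, with $\langle f,Pf\rangle=\mathbf E\big[\mathbf E(f(X)\mid Y)^2\big]$.

If the law of $X$ satisfies ${\rm Var}(f)\le c\,\mathbf E|\nabla f|^2$, then
$${\rm Var}\,\mathbf E(f(X)\mid Y)\le\frac{c}{c+\sigma^2}\,{\rm Var}f(X)\tag{9}$$
(Chen, Chewi, Salim and Wibisono, 2022). Indeed, for bounded $g$ set $\tilde g(x)=\mathbf Eg(x+\sigma\xi)$. Differentiating the normal density gives $\sigma^2|\nabla\tilde g(x)|^2\le{\rm Var}\,g(x+\sigma\xi)$. Hence $\sigma^2\,{\rm Var}\,\tilde g(X)\le c\,({\rm Var}\,g(Y)-{\rm Var}\,\tilde g(X))$, and (9) follows by taking adjoints.

By Theorem 8, $P$ therefore has a spectral gap whenever $h$ is tame, $D$ is connected and $\alpha>0$.

Next let $h$ belong to a tame family, with $\pi$ carried by a cube of side $\ell$. Divide the cube into $n^m$ equal cubes, and cut these into pieces by Theorem 5. Conditioning also on the piece which contains $X$ can only increase $\mathbf E[\mathbf E(f(X)\mid Y)^2]$. So if $f$ has mean zero on every piece, (9) applied to each piece gives
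$$\langle f,Pf\rangle\le\Big(1+\frac{n^2\sigma^2}{C\ell^2}\Big)^{-1}\|f\|^2 .$$
Thus the spectrum of $P$ above $(1+n^2\sigma^2/C\ell^2)^{-1}$ consists of at most $Nn^m$ eigenvalues, for every member of the family and all $n$ and $\sigma$.

**Remark.** Tameness cannot be dropped from Theorem 8. On $\mathbf R$, let $V(x)\ge|x|$ be a Lipschitz function which is constant on disjoint intervals of lengths $1,2,3,\dots$. Then $\alpha\ge1$, while test functions supported on these intervals show that $\lambda_{\rm ess}=0$.
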